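\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda^+_{\min}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{The Spread of M$^+$-Eigenvalues of\\ Positive Biquadratic Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive biquadratic tensor may have several M$^+$-eigenvalues. Let $\kappa$ be the ratio of its largest entry to its smallest entry. We show that any two M$^+$-eigenvalues differ by a factor of at most $\kappa^{4/3}$. The worst factor over all dimensions is $(2\kappa)^{4/3}/9+O(\kappa)$, and in each pair of dimensions we determine the worst factor up to an absolute constant. The exponent $4/3$ is also a computational barrier. For every large $\kappa$, there are arbitrarily large tensors on which the Collatz method, from the all-ones start and with high probability from a random start, converges to an M$^+$-eigenvalue that is only $O(\kappa^{-4/3})$ times the largest one. The smallest M$^+$-eigenvalue can be approximated within a factor $2\kappa^{4/3}$ in polynomial time, while a factor $\kappa^{4/3-\epsilon}$ is NP-hard when $\kappa$ may grow with the dimension. We also disprove the min-max characterization of the smallest M$^+$-eigenvalue stated by Cui and Qi, give a corrected version, and determine its worst error on positive tensors up to an absolute constant.

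\medskip
\noindent\textbf{Key words.} Positive biquadratic tensors, M$^+$-eigenvalues, min-max characterization, Collatz method, hardness of approximation.
\end{abstract}

\section{Introduction}

Let $m,n\ge2$ and $[n]:=\{1,\dots,n\}$. A \textbf{biquadratic tensor} $\A=(a_{ijkl})\in\R^{m\times n\times m\times n}$ defines the form
\[
f(\x,\y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_iy_jx_ky_l .
\]
The critical values of $f$ on the product of the two unit spheres are the M-eigenvalues of $\A$. Those attained at nonnegative critical points are its \textbf{M$^+$-eigenvalues}. For nonnegative $\A$, we write $\lmax(\A)$ and $\lmin(\A)$ for the largest and the smallest M$^+$-eigenvalue. If all entries of $\A$ are positive, we call $\kappa=\max a_{ijkl}/\min a_{ijkl}$ the \textbf{entry ratio} of $\A$, and $\lmax(\A)/\lmin(\A)$ its \textbf{spread}. Since $\x$ and $\y$ may be interchanged, we assume throughout that $m\le n$.

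M-eigenvalues go back to Qi, Dai and Han \cite{QDH09}. In 2025, Cui and Qi \cite{CQ25} introduced M$^+$-eigenvalues and proved a weak Perron--Frobenius theorem for them. For irreducible tensors, they stated a max-min characterization of $\lmax$ and a min-max characterization of $\lmin$; see also \cite{QCX25}. They proposed a Collatz method, which found $\lmax$ from every random start in their experiments, and they asked what more can be said for positive tensors.

A positive matrix has only one eigenvalue with a nonnegative eigenvector. This fails for positive biquadratic tensors, by an example from \cite{DLQY20} which is reproduced in \cite[Example 4.3]{CQ25}. Chang, Pearson and Zhang \cite{CPZ13} had found the same phenomenon for Z-eigenvalues. Uniqueness does hold for Kronecker products of irreducible nonnegative symmetric matrices \cite[Theorem 4.7]{CQ25}. It also holds when the entries are close enough to each other, by the multilinear Birkhoff--Hopf theorem of Gautier and Tudisco \cite{GT19}. These results do not say how far apart the M$^+$-eigenvalues can be once uniqueness fails, and we know of no earlier sharp bound of this kind. Such a bound matters in computation, since equality of the lower and upper Collatz bounds certifies only that some M$^+$-eigenvalue has been found.

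In the next section, we fix notation and recall what we need from \cite{CQ25}.

In Section 3, we show that the largest spread of an $m\times n\times m\times n$ tensor with entry ratio at most $\kappa$ is, up to an absolute constant factor,
\begin{equation}\label{Phi}
\Phi(m,n,\kappa):=\min\left\{\kappa^{4/3},\ \kappa\sqrt m,\ (\kappa^2m^2n)^{1/3}\right\}.
\end{equation}
Its supremum over all dimensions is $(2\kappa)^{4/3}/9+O(\kappa)$.

In Section 4, we show that the min-max characterization in \cite[Theorem 4.8]{CQ25} is false, even for positive tensors of rank one. The min-max value is instead the infimum of $\lmin(\B)$ over all $\B\ge\A$. For entry ratio at most $\kappa$, the largest factor by which it underestimates $\lmin(\A)$ is, up to an absolute constant factor,
\begin{equation}\label{Psi}
\Psi(m,n,\kappa):=\min\left\{\kappa m,\ (\kappa^2m^2n)^{1/3}\right\}.
\end{equation}
The max-min characterization is not affected.

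In Section 5, for every large $\kappa$, we construct tensors on which the Collatz method loses a factor of order $\kappa^{4/3}$, both from the all-ones start and with high probability from a random start. In Section 6, we show that, unless $\mathrm P=\mathrm{NP}$, the number $4/3$ is the best exponent of $\kappa$ in a polynomial-time approximation of $\lmin$ on the class of all positive biquadratic tensors. Some remaining questions are listed in Section 7.

\section{M$^+$-Eigenvalues and the Collatz Map}

For $\x\in\R^m$ and $\y\in\R^n$, let $\vg=\frac12\nabla_\x f$ and $\vh=\frac12\nabla_\y f$. Then $\x^\top\vg=\y^\top\vh=f(\x,\y)$. Unless indicated otherwise, norms are Euclidean. The triple $(\lambda,\x,\y)$ is an M-eigenpair if
\[
\vg=\lambda\x,\qquad \vh=\lambda\y,\qquad \|\x\|=\|\y\|=1 .
\]
In this case $\lambda=f(\x,\y)$. If $\x$ and $\y$ are nonnegative, we speak of an M$^+$-eigenpair.

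Averaging $a_{ijkl}$ over the interchanges $i\leftrightarrow k$ and $j\leftrightarrow l$ does not change $f$ and does not increase the entry ratio. Hence we always take $\A$ to be \textbf{symmetric}, i.e., invariant under these interchanges. Then
\[
g_i=\sum_{j,k,l}a_{ijkl}y_jx_ky_l,\qquad h_j=\sum_{i,k,l}a_{ijkl}x_ix_ky_l .
\]
A nonnegative symmetric $\A$ is irreducible if all the matrices $(a_{ijkj})_{i,k}$ and $(a_{ijil})_{j,l}$ are irreducible. In particular, positive tensors are irreducible. The following result is contained in \cite[Theorems 3.5 and 3.7]{CQ25} and their proofs.

\begin{Thm}\label{PF}
If $\A$ is nonnegative, then the maximum of $f$ over pairs of unit vectors is an M$^+$-eigenvalue, and so equals $\lmax(\A)$. If $\A$ is also irreducible, then both vectors of every M$^+$-eigenpair are positive.
\end{Thm}

The M$^+$-eigenpairs form a compact set, so $\lmin(\A)$ exists. For positive unit vectors $\x$ and $\y$, the upper Collatz bound and the \textbf{min-max value} of \cite{CQ25} are
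\[
u(\x,\y)=\max_{i\in[m],\,j\in[n]}\left\{\frac{g_i}{x_i},\frac{h_j}{y_j}\right\},\qquad \rho_*(\A)=\inf_{\x,\y}u(\x,\y).
\]
For irreducible $\A$, Theorem \ref{PF} gives $\rho_*(\A)\le\lmin(\A)\le\lmax(\A)$.

The Collatz method of \cite{CQ25} iterates the \textbf{Collatz map} $(\x,\y)\mapsto(\vg/\|\vg\|,\vh/\|\vh\|)$. For a positive tensor, the nonnegative fixed points of this map are exactly the vector pairs of the M$^+$-eigenpairs.

Let $PBQ(m,n,\kappa)$ be the set of symmetric biquadratic tensors with all entries in $[1,\kappa]$. After scaling, it contains every positive symmetric tensor with entry ratio at most $\kappa$. We always write
\[
X=\sum_i x_i,\qquad Y=\sum_j y_j .
\]
For $\A\in PBQ(m,n,\kappa)$ and nonnegative unit vectors $\x,\y$, we have
\begin{equation}\label{basic}
X,Y\ge1,\qquad g_i\ge XY^2,\qquad h_j\ge X^2Y,\qquad f(\x,\y)\le\kappa X^2Y^2\le\kappa mn .
\end{equation}

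\section{The Spread of M$^+$-Eigenvalues}

\subsection{Upper bounds}

We compare the M$^+$-eigenvalues of a nonnegative tensor with
\[
\sigma(\A):=\max\{f(\w,\z):\ \w,\z\ge0,\ \|\w\|_4=\|\z\|_4=1\},
\]
its largest singular value in the sense of Chang, Qi and Zhou \cite{CQZ10}. In the next lemma, the first inequality is an elementary case of Riesz--Thorin interpolation. The second is a form of the Collatz--Wielandt bound for singular values; see \cite{CQZ10,FGH13}.

\begin{Lem}\label{interp}
Suppose that the entries of $\A$ lie in $[0,\kappa]$. Then, for all positive $\x$ and $\y$,
\[
\lmax(\A)^3\le\kappa\,\sigma(\A)^2\quad\text{and}\quad
\sigma(\A)^2\le\max_i\frac{g_i}{x_i^3}\cdot\max_j\frac{h_j}{y_j^3}.
\]
\end{Lem}

\begin{proof}
Let $\w,\z$ be nonnegative unit vectors and $t_{ijkl}=w_iz_jw_kz_l$. The entrywise square roots of $\w$ and $\z$ have $4$-norm one. By H\"older's inequality,
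\[
f(\w,\z)\le\Big(\sum a_{ijkl}t_{ijkl}^2\Big)^{1/3}\Big(\sum a_{ijkl}t_{ijkl}^{1/2}\Big)^{2/3}\le\kappa^{1/3}\sigma(\A)^{2/3}.
\]
This proves the first inequality.

The weights $a_{ijkl}x_iy_jx_ky_l$ have the four marginals $x_ig_i$, $y_jh_j$, $x_kg_k$ and $y_lh_l$. Apply H\"older's inequality with these weights to the four factors $w_i/x_i$, $z_j/y_j$, $w_k/x_k$ and $z_l/y_l$. For all $\w,\z\ge0$, we obtain
\[
f(\w,\z)\le\Big(\sum_i\frac{g_i}{x_i^3}w_i^4\Big)^{1/2}\Big(\sum_j\frac{h_j}{y_j^3}z_j^4\Big)^{1/2},
\]
which proves the second inequality.
\end{proof}

For matrices, the upper Collatz bound is at least the spectral radius. The following lemma is a substitute for that fact.

\begin{Lem}\label{key}
Let $\A\in PBQ(m,n,\kappa)$, let $\x,\y$ be positive unit vectors, and let $\mu=u(\x,\y)$. Then
\begin{itemize}
\item[(i)] $\mu\ge mY^2$ and $\mu\ge nX^2$;
\item[(ii)] $\lmax(\A)\le\kappa^{1/3}\sigma(\A)^{2/3}\le\kappa^{1/3}\mu^2/(XY)^2$;
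\item[(iii)] $\lmax(\A)\le\big(1+\frac{2^{4/3}}9\kappa^{1/3}\big)\mu^2/(XY)^2$;
\item[(iv)] $\lmax(\A)^2\le\kappa m\mu^3/(XY)^2$.
\end{itemize}
\end{Lem}

\begin{proof}
By \eqref{basic} and the definition of $\mu$,
\begin{equation}\label{floor}
x_i\ge XY^2/\mu,\qquad y_j\ge X^2Y/\mu .
\end{equation}
Summing over $i$ and over $j$ gives (i).

By \eqref{floor}, we have $g_i/x_i^3\le\mu/x_i^2\le\mu^3/(X^2Y^4)$, and likewise $h_j/y_j^3\le\mu^3/(X^4Y^2)$. Thus (ii) follows from Lemma \ref{interp}.

For (iii), let $\E$ be the all-ones tensor. The vectors $\vg$ and $\vh$ of $\A-\E$ have entries at most $\mu x_i-XY^2$ and $\mu y_j-X^2Y$, respectively. For $c>0$,
\[
\max_{t>0}\frac{\mu t-c}{t^3}=\frac{4\mu^3}{27c^2}.
\]
Hence Lemma \ref{interp} gives $\lmax(\A-\E)\le(4/27)^{2/3}\kappa^{1/3}\mu^2/(XY)^2$. By (i), $\lmax(\E)=mn\le\mu^2/(XY)^2$. Since $\lmax$ is subadditive and $(4/27)^{2/3}=2^{4/3}/9$, we obtain (iii).

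For (iv), let $\w,\z$ be nonnegative unit vectors. From $2w_iw_k\le w_i^2x_k/x_i+w_k^2x_i/x_k$, we get $f(\w,\y)\le\sum_i w_i^2g_i/x_i\le\mu$. By the Cauchy--Schwarz inequality and \eqref{floor},
\[
f(\w,\z)^2\le\Big(\sum a_{ijkl}w_iw_kz_j^2z_l^2\Big)\Big(\sum a_{ijkl}w_iw_k\Big)
\le\kappa m\,\frac{f(\w,\y)}{\min_jy_j^2}\le\frac{\kappa m\mu^3}{X^4Y^2}.
\]
As $X\ge1$, this proves (iv).
\end{proof}

\begin{Thm}\label{upper}
Let $\A\in PBQ(m,n,\kappa)$ and $U=\kappa^{1/3}\sigma(\A)^{2/3}$. Then every M$^+$-eigenvalue of $\A$ lies in $[\kappa^{-4/3}U,\,U]$. Furthermore, with $\Phi$ and $\Psi$ as in \eqref{Phi} and \eqref{Psi},
\[
\frac{\lmax(\A)}{\lmin(\A)}\le\min\left\{\Phi(m,n,\kappa),\ \frac{(2\kappa)^{4/3}}9+\kappa\right\}
\quad\text{and}\quad
\frac{\lmax(\A)}{\rho_*(\A)}\le\Psi(m,n,\kappa).
\]
\end{Thm}

\begin{proof}
Let $\x,\y,\mu$ be as in Lemma \ref{key}. By \eqref{basic} and (i), $\lmax(\A)\le\kappa mn\le\kappa m\mu$. Multiplying (iv) by $\lmax(\A)\le\kappa mn$ gives $\lmax(\A)^3\le\kappa^2m^2n\mu^3$. This proves the last assertion. Since $\rho_*\le\lmin$, it also bounds the spread by $(\kappa^2m^2n)^{1/3}$.

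Now let $(\lambda,\x,\y)$ be an M$^+$-eigenpair. Then $\mu=\lambda$, and $\lambda/(XY)^2\le\kappa$ by \eqref{basic}. Items (ii), (iii) and (iv) give, in this order,
\[
\lmax(\A)\le U\le\kappa^{4/3}\lambda,\qquad
\lmax(\A)\le\Big(\kappa+\frac{(2\kappa)^{4/3}}9\Big)\lambda,\qquad
\lmax(\A)\le\kappa\sqrt m\,\lambda .\qedhere
\]
\end{proof}

\subsection{Two-block tensors}

Let $1\le m_0<m$, $1\le n_0<n$ and $D,K\in[1,\kappa]$. Let $X_0$ be the sum of the first $m_0$ entries of $\x$, and let $X_1=X-X_0$. Define $Y_0$ and $Y_1$ in the same way, using $n_0$. The form
\begin{equation}\label{two}
f(\x,\y)=X^2Y^2+(D-1)X_0^2Y_0^2+(K-1)X_1^2Y_1^2
\end{equation}
defines a tensor $\A\in PBQ(m,n,\kappa)$. Its entries are $D$ on one diagonal block, $K$ on the other, and $1$ elsewhere. We have
\begin{equation}\label{twog}
g_i=\begin{cases}XY^2+(D-1)X_0Y_0^2,& i\le m_0,\\ XY^2+(K-1)X_1Y_1^2,& i>m_0,\end{cases}
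\end{equation}
and similarly for $\vh$. Taking $\x$ and $\y$ uniform on the second blocks shows that
\begin{equation}\label{twomax}
\lmax(\A)\ge K(m-m_0)(n-n_0).
\end{equation}
The next lemma gives a condition under which the first block also carries an eigenpair.

\begin{Lem}\label{well}
Suppose that $s,t>0$ satisfy
\begin{align*}
(m-m_0)\left[(1+s)(1+t)^2+Kst^2\right]&\le m_0Ds,\\
(n-n_0)\left[(1+s)^2(1+t)+Ks^2t\right]&\le n_0Dt .
\end{align*}
Then the tensor \eqref{two} satisfies $\lmin(\A)\le m_0n_0\left[D-1+(1+s)^2(1+t)^2+Ks^2t^2\right]$.
\end{Lem}

\begin{proof}
Consider the compact convex set of nonnegative pairs $(\x,\y)$ with $X_0=Y_0=1$, $X_1\le s$ and $Y_1\le t$. Map such a pair to $(\vg,\vh)$, with each vector rescaled to have sum one on its first block. By \eqref{twog}, $g_i\ge D$ for $i\le m_0$, and $g_i\le(1+s)(1+t)^2+Kst^2$ for $i>m_0$. Similar bounds hold for $\vh$. By the hypothesis, the set is therefore mapped continuously into itself.

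Brouwer's theorem gives a fixed point $(\x,\y)$. After normalization, it is a fixed point of the Collatz map, with eigenvalue $f(\x,\y)/(\|\x\|^2\|\y\|^2)$. Since $\|\x\|^2\ge1/m_0$ and $\|\y\|^2\ge1/n_0$, the bound follows from \eqref{two}.
\end{proof}

\begin{Thm}\label{sharp}
Let $R(m,n,\kappa)$ be the supremum of the spread over $PBQ(m,n,\kappa)$. For all $2\le m\le n$ and $\kappa\ge1$,
\[
10^{-4}\,\Phi(m,n,\kappa)\le R(m,n,\kappa)\le\Phi(m,n,\kappa).
\]
Furthermore, as $\kappa\to\infty$,
\[
\sup_{m,n}R(m,n,\kappa)=\frac{(2\kappa)^{4/3}}9+O(\kappa).
\]
\end{Thm}

\begin{proof}
The upper bounds are in Theorem \ref{upper}. If $\kappa<72$, then $\Phi<10^4$ and the first lower bound is trivial. Otherwise, let $K=\kappa/9\ge8$, and choose $\theta,s,t$ as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
\text{Case}&\theta&s&t&K\theta st\\ \hline
m\ge K^{2/3}&K&K^{-1/3}&K^{-1/3}&K^{4/3}\\
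m<K^{2/3},\ mn^2\ge K^2&K&m/K&m^{-1/2}&K\sqrt m\\
mn^2<K^2&(Kmn^2)^{1/3}&m/\theta&n/\theta&(K^2m^2n)^{1/3}
\end{array}
\]
In every case, $1\le\theta\le K$, $s\le t\le1$ and $Kst^2=1$. Moreover, $m/(\theta s)$ either equals $1$ or lies in $[1,m/4]$, and $n/(\theta t)$ either equals $1$ or lies in $[1,n/4]$. Set
\[
D=9\theta,\qquad m_0=\lceil m/(\theta s)\rceil\le m/2,\qquad n_0=\lceil n/(\theta t)\rceil\le n/2 .
\]
Both brackets in the hypothesis of Lemma \ref{well} are at most $9$, so the lemma applies. It gives
\[
\lmin(\A)\le m_0n_0(9\theta+16)\le\frac{100\,mn}{\theta st}.
\]
By \eqref{twomax}, $\lmax(\A)\ge Kmn/4$. Hence the spread is at least
\[
\frac{K\theta st}{400}\ge\frac{\Phi(m,n,K)}{400}\ge\frac{\Phi(m,n,\kappa)}{400\cdot9^{4/3}}\ge10^{-4}\,\Phi(m,n,\kappa).
\]

For the second assertion, let $\kappa$ be large. Take $D=K=\kappa$, $m_0=n_0=1$, $s=t=(2\kappa)^{-1/3}$ and $m=n$, where
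\[
n-1=\left\lfloor\frac{\kappa s}{(1+s)^3+1/2}\right\rfloor=\frac{(2\kappa)^{2/3}}3+O(\kappa^{1/3}).
\]
Lemma \ref{well} gives $\lmin(\A)\le\kappa+O(1)$, and \eqref{twomax} gives $\lmax(\A)\ge\kappa(n-1)^2$. Thus the spread is at least $(2\kappa)^{4/3}/9-O(\kappa)$.
\end{proof}

\section{The Min-Max Value}

Theorem 4.8 of \cite{CQ25} asserts that $\rho_*(\A)=\lmin(\A)$ for irreducible $\A$. The proof given there treats the max-min characterization and refers to a similar argument for this equality. That argument uses $f\le\lmax(\A)$ on the unit spheres. The corresponding inequality $f\ge\lmin(\A)$ fails in general, even for positive vectors, and so does the conclusion.

\begin{example}\label{counter}
Let $m=n=2$ and $f(\x,\y)=(x_1+3x_2)^2(y_1+3y_2)^2$. At nonnegative unit vectors, both $\vg$ and $\vh$ are positive multiples of $(1,3)^\top$. Hence the only M$^+$-eigenvalue is $100$. At $\x=\y=(1,1)^\top/\sqrt2$, we have $u(\x,\y)=96$. Thus $\rho_*(\A)\le96<100=\lmin(\A)$.

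The all-ones tensor with $m=n=6$ is another counterexample. Its only M$^+$-eigenvalue is $36$, while $u(\x,\y)=13^3/69<32$ at $\x=\y=(8,1,1,1,1,1)^\top/\sqrt{69}$.
\end{example}

The correct statement is that $\rho_*$ is the largest entrywise nondecreasing function below $\lmin$.

\begin{Thm}\label{envelope}
If $\A$ is nonnegative and irreducible, then
\[
\rho_*(\A)=\inf\{\lmin(\B):\ \B\ge\A\ \text{entrywise}\}.
\]
\end{Thm}

\begin{proof}
If $\B\ge\A$, then $\B$ is irreducible, and $\rho_*(\A)\le\rho_*(\B)\le\lmin(\B)$.

Conversely, let $\x,\y$ be positive unit vectors and $\mu=u(\x,\y)$. The vectors $\w=\mu\x-\vg$ and $\z=\mu\y-\vh$ are nonnegative, and $\w^\top\x=\z^\top\y=\mu-f(\x,\y)=:\delta$. If $\delta=0$, then $\w$ and $\z$ vanish, so $\mu$ is an M$^+$-eigenvalue of $\B=\A$. Otherwise, obtain $\B$ by adding $w_iz_j/(\delta x_iy_j)$ to each entry $a_{ijij}$. This adds $\w$ to $\vg$ and $\z$ to $\vh$. Hence $(\mu,\x,\y)$ is an M$^+$-eigenpair of $\B$. In both cases $\lmin(\B)\le u(\x,\y)$, as required.
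\end{proof}

By Example \ref{counter} and Theorem \ref{envelope}, increasing the entries of a positive tensor may decrease $\lmin$. Therefore no formula that is nondecreasing in the entries can characterize $\lmin$. We now determine how large the error of the min-max value can be.

\begin{Thm}\label{gap}
For all $2\le m\le n$ and $\kappa\ge1$,
\[
\frac{\Psi(m,n,\kappa)}{144}\le\sup_{\A\in PBQ(m,n,\kappa)}\frac{\lmin(\A)}{\rho_*(\A)}\le\Psi(m,n,\kappa).
\]
\end{Thm}

\begin{proof}
The upper bound follows from Theorem \ref{upper}. For the lower bound, take \eqref{two} with $m_0=n_0=D=1$ and $K=\kappa$. By \eqref{twog}, every M$^+$-eigenpair has $x_1\le x_2=\dots=x_m$. Hence $X_1\ge(m-1)/\sqrt m\ge\sqrt m/2$, and likewise $Y_1\ge\sqrt n/2$. Since $f\ge\kappa X_1^2Y_1^2$, we get $\lmin(\A)\ge\kappa mn/16$.

Let $\theta=\max\{n,(\kappa mn^2)^{1/3}\}$, $s=m/\theta$ and $t=n/\theta$. Then $s\le t\le1$ and $\kappa st^2\le1$. Consider
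\[
\x=\Big(1,\frac s{m-1},\dots,\frac s{m-1}\Big)^\top,\qquad \y=\Big(1,\frac t{n-1},\dots,\frac t{n-1}\Big)^\top .
\]
All entries of $\x$ and $\y$ are at least $1/\theta$, and all entries of $\vg$ and $\vh$ are at most $9$. Normalization divides $g_i/x_i$ by $\|\y\|^2\ge1$, and $h_j/y_j$ by $\|\x\|^2\ge1$. Thus $\rho_*(\A)\le9\theta$. Since $\kappa mn/\theta=\Psi(m,n,\kappa)$, the theorem follows.
\end{proof}

For $m=n$, the worst error is thus of order $\kappa^{2/3}n$. It is unbounded both for $m=n=2$ and for $\kappa=1$.

\section{A Lower Bound for the Collatz Method}

We consider the Collatz iteration without a stopping rule. Whenever it converges for a positive tensor, Theorem \ref{upper} shows that the limiting eigenvalue is at least $\kappa^{-4/3}\lmax$. The small eigenpairs of Section 3 are concentrated on few coordinates, so one might expect an all-ones or random start to do much better. In the worst case, it does not.

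\begin{Thm}\label{collatz}
There are absolute constants $C$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and infinitely many $n$, there is $\A\in PBQ(n,n,\kappa)$ with an M$^+$-eigenpair $(\lambda,\x^*,\y^*)$ such that, with $\ve=(1,\dots,1)^\top/\sqrt n$,
\begin{itemize}
\item[(i)] $\lambda\le C\kappa^{-4/3}f(\ve,\ve)\le C\kappa^{-4/3}\lmax(\A)$;
\item[(ii)] the Collatz iterates starting from $(\ve,\ve)$ converge to $(\x^*,\y^*)$;
\item[(iii)] if the entries of the two starting vectors are drawn independently and uniformly from $[0,1]$ before normalization, then the iterates converge to $(\x^*,\y^*)$ with probability at least $1-2\exp(-n/24)$.
\end{itemize}
\end{Thm}

The tensor is built on a chain of index blocks. The first three iterations concentrate the vectors on one block. Each further iteration moves them to a block four times smaller, until they are trapped in a block of size $O(\kappa^{-2/3}n)$. By symmetry, every entry that moves mass forward also moves mass backward, and the main task is to control this backward flow.

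\begin{proof}
\emph{The construction.} Let $\gamma$ be the reciprocal of a large integer. Constants in $O(\cdot)$ below are independent of all parameters, including $\gamma$, and $\gamma$ is fixed small enough in terms of them. Put
\[
\beta=\gamma^3,\qquad \varepsilon_r=\gamma^{7/4}2^{-r},\qquad \delta=1/(\kappa-1).
\]
Let $T$ be the largest integer with $\beta\varepsilon_T^3\ge\delta$. Choose $\kappa_0$ so that $T\ge4$. In particular, $\delta\le\gamma^8$. Set
\[
(q_0,b_0)=(1,\gamma),\qquad (q_1,b_1)=(\gamma,1),\qquad (q_r,b_r)=(4^{2-r},\beta)\quad(2\le r\le T).
\]
Then $\sum_rq_r\le3$. For any positive multiple $N$ of $4^T/\gamma$, let $n=N\sum_rq_r$, and partition $[n]$ into blocks $B_0,\dots,B_T$ with $|B_r|=q_rN$. Let $X_r$ and $Y_r$ now denote the sums of $\x$ and $\y$ over $B_r$. Define
\[
f(\x,\y)=\delta X^2Y^2+2\sum_{r=0}^{T-1}b_r\left(X_{r+1}X_rY_r^2+X_r^2Y_rY_{r+1}\right)+\beta X_T^2Y_T^2 .
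\]
An entry of this tensor equals $\delta+b_r$ if three indices lie in $B_r$ and one lies in $B_{r+1}$. It equals $\delta+\beta$ if all four lie in $B_T$, and $\delta$ otherwise. Dividing by $\delta$ gives a tensor in $PBQ(n,n,\kappa)$ and does not affect (i)--(iii).

The vector $\vg$ is constant on each $B_r$. For $r<T$, its value is
\begin{equation}\label{phi}
\varphi_r=\delta XY^2+b_{r-1}X_{r-1}Y_{r-1}^2+b_r\left(X_{r+1}Y_r^2+2X_rY_rY_{r+1}\right),
\end{equation}
where the second term is absent for $r=0$. We call the last term the backward term. For $r=T$, it is replaced by $\beta X_TY_T^2$. Up to scaling, one iteration replaces $(X_r)$ by $(q_r\varphi_r)$. The formulas for $(Y_r)$ are obtained by interchanging $X$ and $Y$. All our hypotheses are invariant under this interchange, so we display the estimates for $X$ only. We may rescale each of the two vectors freely.

We consider any start which can be scaled so that
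\begin{equation}\label{start}
0\le X_r,Y_r\le q_r\quad(0\le r\le T),\qquad X_0,Y_0\ge1/4 .
\end{equation}
This includes $(\ve,\ve)$. For the random start, divide the sampled entries by $N$. By Hoeffding's inequality, \eqref{start} then fails with probability at most $2\exp(-N/8)\le2\exp(-n/24)$.

\smallskip
\emph{The first three iterations.} After iteration $k=1,2,3$, rescale so that $X_k=Y_k=1$. By \eqref{phi}, the first row of the following table follows from \eqref{start}, and each later row follows from the rescaled row above it.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
k&q_0\varphi_0&q_1\varphi_1&q_2\varphi_2&q_3\varphi_3&\sum_{r\ge4}q_r\varphi_r\\ \hline
1&O(\gamma^2)&\ge\gamma^2/64&O(\gamma^3)&O(\gamma^3)&O(\gamma^3)\\
2&O(\gamma)&O(\gamma^2)&\ge1&O(\gamma^6)&O(\gamma^6)\\
3&O(\gamma^5)&O(\gamma^5)&O(\gamma^6)&\ge\gamma^3/4&O(\gamma^8)
\end{array}
\]
For $3\le r\le T$, say that a nonnegative pair is in \emph{state $r$} if, after rescaling,
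\[
X_r=Y_r=1,\qquad \sum_{j\ne r}X_j\le\varepsilon_r,\qquad \sum_{j\ne r}Y_j\le\varepsilon_r,\qquad X_{r+1},Y_{r+1}\le\varepsilon_r^2 .
\]
The last condition is omitted for $r=T$. After three iterations, $\sum_{j\ne3}X_j=O(\gamma^2)$ and $X_4=O(\gamma^5)$. Hence the pair is in state $3$.

\smallskip
\emph{Moving along the chain.} Suppose that the pair is in state $r$, and let $r'=\min\{r+1,T\}$. We show that the next iterate is in state $r'$.

We have $\varphi_{r'}\ge\beta$ and $\delta XY^2\le8\beta\varepsilon_r^3$. Consider the remaining terms of the $\varphi_j$ with $j\ne r'$. The only ones that involve $X_r$ or $Y_r$ are the backward term of $\varphi_{r-1}$ and, if $r<T$, that of $\varphi_r$. Each of these is at most $3\beta\varepsilon_r^2$. Every other term is $O(\varepsilon_r^3)$, and is $O(\beta\varepsilon_r^3)$ if $j\ge3$. Since $q_{r-1}\le16q_{r'}$ and
\begin{equation}\label{small}
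\frac{\varepsilon_r^2}{\beta q_{r'}}\le\gamma^{1/2},
\end{equation}
it follows that
\begin{equation}\label{imp}
\sum_{j\ne r'}\frac{q_j\varphi_j}{q_{r'}\varphi_{r'}}\le\sum_{j\ne r'}\frac{q_j\varphi_j}{\beta q_{r'}}
=O\Big(\frac{\varepsilon_r^3}{\beta q_{r'}}+\varepsilon_r^2\Big)=O(\gamma^{1/2}\varepsilon_r).
\end{equation}
For small $\gamma$, this is at most $\varepsilon_r/2\le\varepsilon_{r'}$. If $r'<T$, we also have $q_{r+2}\varphi_{r+2}/(q_{r+1}\varphi_{r+1})=O(\varepsilon_r^3)$, which is at most $\varepsilon_{r+1}^2$. Thus the next iterate is in state $r'$. From iteration $T$ on, all iterates are in state $T$.

\smallskip
\emph{Convergence.} In the coordinates $(X_j,Y_j)_{j<T}$, state $T$ is a compact convex set. The iteration maps it into itself by
\[
X_j\mapsto F_j/F_T,\qquad\text{where }F_j=q_j\varphi_j/(\beta q_T),
\]
and similarly for $Y_j$. Here $F_T\ge1$, and $\sum_{j<T}F_j\le1$ by \eqref{imp}. Let $\partial$ denote the derivative in any one of these coordinates. By \eqref{phi}, $\partial\varphi_j=O(\varepsilon_T^2)$ for $j<T-1$, $\partial\varphi_{T-1}=O(\varepsilon_T^2+\beta\varepsilon_T)$, and $\partial\varphi_T=O(\beta\varepsilon_T^2)$. By \eqref{small},
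\[
\sum_{j<T}\left|\partial(F_j/F_T)\right|\le\sum_{j<T}|\partial F_j|+|\partial F_T|=O(\gamma^{1/2}).
\]
So every column of the Jacobian has $\ell^1$-norm $O(\gamma^{1/2})$, and the map is a contraction in the $\ell^1$-norm. The block sums therefore converge to a limit which is the same for all starts satisfying \eqref{start}. After the first iteration, the vectors are constant on blocks. Hence the normalized iterates converge to a fixed point $(\x^*,\y^*)$ of the Collatz map.

\smallskip
\emph{The eigenvalue.} With the scaling of state $T$, we have $f\le(1+\delta)X^2Y^2\le32$ and $\|\x\|^2,\|\y\|^2\ge1/|B_T|$. Thus $\lambda\le32q_T^2N^2=O(16^{-T}N^2)$. The maximality of $T$ gives $8^{-T}<8\gamma^{-33/4}\delta$, so $16^{-T}=O(\gamma^{-11}\kappa^{-4/3})$. On the other hand,
\[
f(\ve,\ve)\ge4b_0|B_0|^3|B_1|/n^2\ge4\gamma^2N^2/9 .
\]
Since $\gamma$ is an absolute constant, (i) follows.
\end{proof}

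Along these iterations, the lower and upper Collatz bounds of \cite{CQ25} both tend to $\lambda$, and the residual tends to zero. By (i), the limit is nevertheless smaller than the value of $f$ at the all-ones start by a factor of order $\kappa^{4/3}$.

\section{Approximating the Smallest M$^+$-Eigenvalue}

We now ask whether another efficiently computable quantity can take the place of $\rho_*$. We say that $\ell$ approximates $\lmin(\A)$ within a factor $c$ if $\ell\le\lmin(\A)\le c\ell$.

Let $G$ be a graph on $[N]$ with independence number $\alpha$. By the theorem of H\aa stad \cite{Ha99} and Zuckerman \cite{Zu07}, it is NP-hard to distinguish $\alpha\ge N^{2/3}$ from $\alpha\le N^{1/3}$. Write $i\sim j$ if $i$ and $j$ are adjacent, and $i\simeq j$ if they are adjacent or equal. Sums over these relations run over ordered pairs.

The first inequality below is due to Motzkin and Straus \cite{MS65}. It is a standard tool for hardness results in polynomial optimization; see \cite{LNQY10} for biquadratic forms. We derive both inequalities from the weighted form of the classical Caro--Wei bound.

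\begin{Lem}\label{graph}
Let $p_1,\dots,p_N\ge0$ and $P=\sum_ip_i$. Then
\[
\sum_{i\simeq j}p_ip_j\ge\frac{P^2}\alpha\quad\text{and}\quad\Big(\sum_{i\simeq j}p_i\sqrt{p_j}\Big)^2\ge\frac{P^3}\alpha .
\]
\end{Lem}

\begin{proof}
We may delete the vertices with $p_i=0$. Let $d_i=\sum_{j:\,j\simeq i}p_j$. Assign to the vertices independent exponential random variables with rates $p_i$. The vertices whose variable is smaller than those of all their neighbors form an independent set, which contains $i$ with probability $p_i/d_i$. Hence $\sum_ip_i/d_i\le\alpha$. The Cauchy--Schwarz and H\"older inequalities now give $P^2\le\alpha\sum_ip_id_i$ and $P^3\le\alpha(\sum_ip_i\sqrt{d_i})^2$. Finally, $\sqrt{d_i}\le\sum_{j:\,j\simeq i}\sqrt{p_j}$.
\end{proof}

\begin{Thm}\label{hard}
Consider positive symmetric biquadratic tensors $\A$ with rational entries, and let $\kappa$ denote the entry ratio of the input.
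\begin{itemize}
\item[(i)] $\lmin(\A)$ can be approximated within a factor $2\kappa^{4/3}$ in polynomial time.
\item[(ii)] For every fixed $\epsilon\in(0,4/3)$, it is NP-hard to approximate $\lmin(\A)$ within a factor $\kappa^{4/3-\epsilon}$, even if $m=n$ and $\kappa$ is bounded by a polynomial in $n$.
\end{itemize}
\end{Thm}

\begin{proof}
(i) Scale $\A$ into $PBQ(m,n,\kappa)$. The number $\sigma(\A)\ge1$ is the maximum of $\sum a_{ijkl}(p_iq_jp_kq_l)^{1/4}$ over probability vectors $p$ and $q$. This function is concave, being a positive combination of geometric means. The ellipsoid method \cite{GLS88} therefore computes $\sigma(\A)$ to any fixed relative accuracy in polynomial time. Now use the interval in Theorem \ref{upper}.

(ii) Fix an integer $b\ge\max\{2,1/\epsilon\}$. Given a graph $G$ on $[N]$, with $N$ large, let
\[
L=N^{2b},\qquad K=\lceil N^{3b+7/4}\rceil,\qquad m=n=N+L,\qquad S=[n]\setminus[N].
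\]
Let $s$ and $t$ be the sums of $\x$ and $\y$ over $S$. For $i\in[N]$, put $p_i=x_iy_i$, and define
\begin{gather*}
P=\sum_{i\in[N]}p_i,\qquad E=\sum_{i\sim j}p_ip_j,\qquad W=2P^2-\sum_{i\in[N]}p_i^2-2E,\\
Q_1=\sum_{i\simeq j}p_iy_j,\qquad Q_2=\sum_{i\simeq j}p_ix_j .
\end{gather*}
Let $\A$ be the symmetric tensor of the biquadratic form
\[
f(\x,\y)=X^2Y^2+KW+Ks^2t^2+2N^2sQ_1+2N^2tQ_2 .
\]
We have $W=\sum_{i,j}w_{ij}p_ip_j$ with $w_{ij}\in\{0,1,2\}$, and the tensors of the last four terms have disjoint supports. Hence $\A\in PBQ(n,n,3K)$, and $\A$ can be written down in polynomial time. For $i\in S$,
\begin{equation}\label{gS}
g_i=XY^2+Kst^2+N^2Q_1,\qquad h_i=X^2Y+Ks^2t+N^2Q_2 .
\end{equation}
For nonnegative unit vectors, we have $P\le1$. Lemma \ref{graph} and the Cauchy--Schwarz inequality give
\begin{equation}\label{WQ}
W\le\Big(2-\frac1\alpha\Big)P^2-E,\qquad Q_1Q_2\ge\Big(\sum_{i\simeq j}p_i\sqrt{p_j}\Big)^2\ge\frac{P^3}\alpha .
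\end{equation}
The terms $Q_1$ and $Q_2$ move mass into the large block $S$. An eigenpair can stay concentrated on $[N]$ only if they are small, and this requires a large independent set.

\smallskip
\emph{Claim 1. If $\alpha\le N^{1/3}$, then $\lmin(\A)\ge KL^2/10$.}

Let $(\lambda,\x,\y)$ be an M$^+$-eigenpair. By \eqref{gS}, the positive vectors $\x$ and $\y$ are constant on $S$, and
\begin{equation}\label{eS}
\lambda s/L=XY^2+Kst^2+N^2Q_1,\qquad \lambda t/L=X^2Y+Ks^2t+N^2Q_2 .
\end{equation}
Let $\omega=\max\{s^2,t^2\}/L\le1$. Keeping only the middle terms in \eqref{eS}, we get $\lambda\ge KL^2\omega\ge KLst$. It remains to exclude $\omega<1/10$.

Multiply $\lambda x_i=g_i$ by $x_i$ and sum over $i\in[N]$. Euler's identity gives
\[
\lambda(1-s^2/L)=XY^2\sum_{i\in[N]}x_i+KW+N^2(sQ_1+2tQ_2).
\]
By \eqref{eS}, the first term on the right is at most $\lambda\sqrt{N/L}$, and the last is at most $3\lambda\omega$. Thus $\lambda(1-4\omega-\sqrt{N/L})\le KW\le2KP$. If $\omega<1/10$ and $N$ is large, then $0<\lambda\le4KP$.

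On the other hand, \eqref{eS} gives $\lambda^2st\ge L^2N^4Q_1Q_2$. Combining this with $\lambda\ge KLst$ and \eqref{WQ}, we obtain
\[
64K^3P^3\ge\lambda^3\ge KL^3N^4Q_1Q_2\ge KL^3N^4P^3/\alpha .
\]
Hence $\alpha\ge L^3N^4/(64K^2)=(1-o(1))\sqrt N/64$. For large $N$, this contradicts $\alpha\le N^{1/3}$.

\smallskip
\emph{Claim 2. If $\alpha\ge N^{2/3}$, then $\lmin(\A)\le3K$.}

Let $r=L^{-1/2}$, and let $\Omega$ be the compact set of pairs of nonnegative unit vectors with $s,t\le r$. On $\Omega$, the quantities $X,Y,Q_1,Q_2$ are $O(\sqrt N)$. Hence
\[
KW\le f\le K\left(W+O(1/L)\right)\le3K .
\]
Let $(\x,\y)$ maximize $f$ on $\Omega$, with value $\lambda$. We show that $(\lambda,\x,\y)$ is an M$^+$-eigenpair.

Taking both vectors equal to the normalized indicator of a maximum independent set shows that $\lambda\ge K(2-1/\alpha)\ge3K/2$. So the maximizer has $W\ge2-1/\alpha-O(1/L)$. By \eqref{WQ} and the definition of $W$,
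\[
1-P=O(1/L),\qquad E=O(1/L),\qquad \sum_ip_i^2\le1/\alpha+O(1/L).
\]
In particular, $\|\x-\y\|^2\le2-2P=O(r^2)$, so $y_j\le\sqrt{p_j}+O(r)$ for $j\in[N]$. Using $p_i\le\sqrt{p_i}$ and $Nr\le1/N$, we get
\[
Q_1\le\sum_ip_iy_i+\sum_{i\sim j}\sqrt{p_ip_j}+O(Nr)\le\Big(\sum_ip_i^2\Big)^{1/2}+N\sqrt E+O(Nr)=O(N^{-1/3}).
\]
Since $Kr^3\ge N^{7/4}$, it follows from \eqref{gS} that, for large $N$,
\begin{equation}\label{inward}
\sum_{i\in S}g_i\le L\left(Kr^3+O(N^{5/3})\right)=(1+o(1))Kr\le\lambda r .
\end{equation}

Let $\vd=\vg-\lambda\x$, which is orthogonal to $\x$. For $0\le\tau\le1/\lambda$, the vector $\x+\tau\vd=(1-\tau\lambda)\x+\tau\vg$ is nonnegative and has norm at least one. By \eqref{inward}, its sum over $S$ is at most $r$. So its normalization, paired with $\y$, lies in $\Omega$. The derivative of $f$ along this curve at $\tau=0$ is $2\vg^\top\vd=2\|\vd\|^2$. By maximality, $\vd=0$. In the same way, $\vh=\lambda\y$. This proves Claim 2.

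\smallskip
The bounds in the two claims differ by the factor $L^2/30=N^{4b}/30$. Since $b\epsilon\ge1$,
\[
\kappa^{4/3-\epsilon}\le(3K)^{4/3-\epsilon}=O\left(N^{4b+7/3-3b\epsilon}\right)=o(N^{4b}).
\]
An approximation within a factor $\kappa^{4/3-\epsilon}$ would therefore distinguish the two cases. This proves (ii).
\end{proof}

\section{Final Remarks}

For positive biquadratic tensors, the uniqueness statement of the Perron--Frobenius theorem survives in the weaker form that all M$^+$-eigenvalues lie within a factor $\kappa^{4/3}$ of each other. The same exponent is optimal for the limit of the Collatz method from an all-ones or random start and, unless $\mathrm P=\mathrm{NP}$, for polynomial-time approximation of $\lmin$.

Several questions are not settled here. Theorem \ref{sharp} does not give the exact worst spread for a fixed $\kappa$. The reduction in Theorem \ref{hard} needs $\kappa$ to grow with the dimension, and it does not exclude an improvement by a factor $\kappa^{o(1)}$. It also concerns $\lmin$ only, and gives no lower bound for approximating $\lmax$. Finally, the construction in Theorem \ref{collatz} relies on the Collatz map being able to decrease $f$. It would be interesting to know the sharp worst-case loss, from the all-ones start, of a shifted variant that never decreases $f$.

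\begin{thebibliography}{99}

\bibitem{CPZ13} K.C. Chang, K.J. Pearson and T. Zhang, ``Some variational principles for Z-eigenvalues of nonnegative tensors'', \emph{Linear Algebra and Its Applications} \textbf{438} (2013) 4166--4182.

\bibitem{CQZ10} K.C. Chang, L. Qi and G. Zhou, ``Singular values of a real rectangular tensor'', \emph{Journal of Mathematical Analysis and Applications} \textbf{370} (2010) 284--294.

\bibitem{CQ25} C. Cui and L. Qi, ``Nonnegative biquadratic tensors'', arXiv:2503.16176. Statement numbers refer to the version dated March 28, 2025.

\bibitem{DLQY20} W. Ding, J. Liu, L. Qi and H. Yan, ``Elasticity M-tensors and the strong ellipticity condition'', \emph{Applied Mathematics and Computation} \textbf{373} (2020) 124982.

\bibitem{FGH13} S. Friedland, S. Gaubert and L. Han, ``Perron--Frobenius theorem for nonnegative multilinear forms and extensions'', \emph{Linear Algebra and Its Applications} \textbf{438} (2013) 738--749.

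\bibitem{GT19} A. Gautier and F. Tudisco, ``The contractivity of cone-preserving multilinear mappings'', \emph{Nonlinearity} \textbf{32} (2019) 4713--4728.

\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, Berlin, 1988.

\bibitem{Ha99} J. H\aa stad, ``Clique is hard to approximate within $n^{1-\epsilon}$'', \emph{Acta Mathematica} \textbf{182} (1999) 105--142.

\bibitem{LNQY10} C. Ling, J. Nie, L. Qi and Y. Ye, ``Biquadratic optimization over unit spheres and semidefinite programming relaxations'', \emph{SIAM Journal on Optimization} \textbf{20} (2010) 1286--1310.

\bibitem{MS65} T.S. Motzkin and E.G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an'', \emph{Canadian Journal of Mathematics} \textbf{17} (1965) 533--540.

\bibitem{QCX25} L. Qi, C. Cui and Y. Xu, ``Quasi-irreducibility of nonnegative biquadratic tensors'', April 2025, arXiv:2504.10129.

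\bibitem{QDH09} L. Qi, H.H. Dai and D. Han, ``Conditions for strong ellipticity and M-eigenvalues'', \emph{Frontiers of Mathematics in China} \textbf{4} (2009) 349--364.

\bibitem{Zu07} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number'', \emph{Theory of Computing} \textbf{3} (2007) 103--128.

\end{thebibliography}

\end{document}
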